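\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\LRU}{\mathrm{LRU}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{The Worst-Case Capacity of a Cascade of Large Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caches in a cascade tend to store the same items, so their capacities do not simply add up. Existing models evaluate this effect for a given replacement policy. We ask what the best policy can achieve when caches are large, items have equal size, and items travel only towards the user.

First, we give a linear program that decides, except on its boundary, whether the first $k$ caches can match a single LRU cache of a prescribed size, for all $k$ at once and on every trace. Inside the resulting region, an online policy without messages does so within a constant factor, up to a start-up term and an exponentially small miss ratio. Outside it, hyper-exponential renewal traffic forces an arbitrarily large factor, even on a clairvoyant controller. Second, we show that matching the cumulative capacities costs a memory factor of $4/3$ for two equal caches and at most $e$ in general, and that $e$ is tight. Third, we approach $e$ with caches that share a random seed but know neither their position nor the other caches. If lists of item names are not charged to capacity, any such cascade of total size $S$ is competitive, up to additive terms of the same kind, with an optimal cache of size $(1-\eps)S/e$.
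\end{abstract}

\section{Introduction}

In a cascade of caches, a request visits one cache after another until it finds the item or reaches the origin. The item returns along the same path, and the caches on the way may keep a copy. Web proxies, content distribution networks and information-centric networks all work in this way.

Each cache sees only the miss stream of its predecessor. Bianchi et al.\ \cite{Bia13} model this stream for the Least Recently Used (LRU) policy under renewal traffic. In their model the miss stream has a hard gap: two requests for the same item are never closer than the characteristic time of the cache. A second LRU cache of similar size then gains little.

This raises a design question that the analysis of one policy cannot answer. How much of the loss is due to LRU, how much to the lack of coordination, and how much to the cascade itself?

Two extremes are easy to identify. If an evicted item can be {\em demoted} to the next cache, the first $k$ caches can act as one LRU cache of their total size \cite{Won02}. Demotion, however, sends data against the direction of delivery. At the other extreme, let equal caches of size $C$ run the same deterministic policy in isolation, and always request one of $C+1$ items that the first cache lacks. All caches then see the same stream and every request reaches the origin, whatever the depth.

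We determine the worst-case capacity of large caches without demotion. Our contributions are the following, with the additive error terms stated in the theorems.

i) For every fixed depth and every vector of capacities, we find the region of single-cache sizes that the prefixes of the cascade can match simultaneously, leaving only its boundary undecided. The converse holds against offline schedules and uses independent renewal streams (Theorem~\ref{t:region}).

ii) We show that forgoing demotion costs a memory factor of at most $e$, and that this is tight for long cascades of equal caches (Proposition~\ref{p:e}).

iii) We give one randomized policy that approaches $e$ at every depth, for traces independent of its seed. The caches exchange no messages. Each one infers its role from the gap in its input stream, using lists of names that are not charged to its capacity. No policy unaware of the depth can improve on $e$, even if only the origin load is measured (Theorem~\ref{t:blind}).

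iv) We extend the region to trees, where the miss guarantee is multiplied by the number of entry points (Theorem~\ref{t:tree}).

Thus, for the worst-case capacity of a long cascade, neither coordination nor knowledge of the future helps, whereas demotion gains a factor $e$.

\section{Related Work}

The characteristic-time approximation \cite{Che02} has been extended to renewal traffic, cascades and other policies \cite{Bia13,Gar16}. It is asymptotically exact for one LRU cache under independent stationary streams and regularity conditions \cite{Jia18}, and networks of timer-based caches admit an exact analysis \cite{Ber14}. These works evaluate given policies.

Many schemes reduce duplication along a path, among them leave-copy-down \cite{Lao06}, position-dependent admission \cite{Psa12} and hash routing \cite{Sai13}. They rely on packet marks or on configuration. The work closest to ours is that of Gill \cite{Gil08}. He brackets the offline optimum of a hierarchy between Belady's policy at the cumulative sizes and a schedule without demotions, and finds the two close on storage traces. Our converse shows that on some renewal traffic no schedule without demotions comes within a given constant factor of the former on all links. Li et al.\ \cite{Li06} study cooperating caches in an ultrametric space. Their constant-competitive algorithm uses a memory factor linear in the depth.

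We borrow several tools. The phase argument is due to Sleator and Tarjan \cite{Sle85}, and it is combined with random hashing in the study of set-associative caches \cite{Ben23}. Logarithmic spacing and the constant $e$ are familiar from online bidding \cite{Chr08} and from load balancing on hierarchical servers \cite{Bar01}, where mathematical programs are also used for finite hierarchies \cite{Tan09}. Our partition of the hash space follows spiral storage \cite{Mar79}. In bidding and load balancing, $e$ is the price of not knowing the future. Here it is paid even offline.

\section{Model}

We first state the capacity region and prove its two sides. We then compute the price of forgoing demotion, remove the need for configuration, and finally treat trees. Two longer derivations are in the Appendix.

\subsection{Assumptions and Notation}

Items have unit size. Caches $1,\dots,L$ are initially empty, and the origin, numbered $L+1$, holds every item. A request enters at cache 1 and is served by the first node that holds the item. Any cache that the request visited may then store the item. A cache may discard items at any time and has no other way to acquire them.

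A {\em schedule} is any sequence of such decisions, possibly chosen with knowledge of the whole trace. Link $k$ joins nodes $k$ and $k+1$, and $M_k$ is the number of requests that cross it. The trace has $n$ requests. We write $\LRU_h$ and $\OPT_h$ for the number of misses on the whole trace of a single cache of size $\lfloor h\rfloor$, under LRU and under the best schedule. Thus $\OPT_h\le\LRU_h$.

Our policies use a common random seed, and the trace is fixed independently of it. The seed gives each item an independent uniform {\em hash} on the circle $\mathbb R/\mathbb Z$. An item lies in an arc if its hash does. Capacity counts stored items and not lists of names.

For an integer $H\ge1$, cut the trace greedily into maximal segments with at most $H$ distinct items. We call them {\em $H$-phases} and denote their number by $\Phi_H$. A cache of size $h<H$ misses at least $H-h$ times in each phase but the last. Hence
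\begin{equation}
H\Phi_H\le\frac{H}{H-h}\,\OPT_h+H.
\label{e:phase}
\end{equation}

\subsection{The capacity region}

Fix $c_1,\dots,c_L>0$ and $0<h_1\le\dots\le h_L$. For a large scale $\Lambda$, cache $i$ has capacity $\lfloor\Lambda c_i\rfloor$, and the first $k$ caches are to match one cache of size $\Lambda h_k$.

Say that the pair $(i,j)$ {\em covers} level $k$ if $i\le k\le j$. Let $\beta(c,h)$ be the least $\beta$ for which there are weights $y_{ij}\ge0$, $1\le i\le j\le L$, such that for all $i$ and $k$
\begin{equation}
\sum_{j\ge i}h_j\,y_{ij}\le\beta c_i,
\qquad
\sum_{(i,j)\text{ covers }k}y_{ij}\ge1.
\label{e:lp}
\end{equation}
Informally, $y_{ij}$ is the fraction of items for which cache $i$ imitates a cache of size $\Lambda h_j$.

\begin{theorem}
\label{t:region}
Let $\beta=\beta(c,h)$. If $\beta<1$ and $1<\gamma<1/\beta$, there is $\kappa>0$ such that (a) and (b) hold for all large $\Lambda$.

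(a) If every cache is notified of every request, an online policy achieves, for all traces and all $k$,
\[
E[M_k]\le\LRU_{\Lambda h_k}+ne^{-\kappa\Lambda}.
\]

(b) An online policy in which each cache sees only its own input achieves, for all traces and all $k$,
\[
E[M_k]\le\frac{\gamma}{\gamma-1}\OPT_{\Lambda h_k}+\lceil\gamma\Lambda h_k\rceil+ne^{-\kappa\Lambda}.
\]

(c) If instead $\beta>1$, then for every $\rho\ge1$ there is a hyper-exponential law $F$ with the following property for all large $\Lambda$. Let $N=\lceil\Lambda h_L\rceil$ items be requested by independent stationary renewal processes with inter-arrival law $F$. Almost surely, for all large $T$, every schedule for the requests in $[0,T]$ has
\[
M_k>\rho\,\LRU_{\Lambda h_k}\quad\text{for some }k.
\]
\end{theorem}

\subsection{Cascades inside the region}

We turn weights into arcs by the following procedure. Visit the pairs in the order $i=L,\dots,1$ and, for each $i$, $j=L,\dots,i$. Give $(i,j)$ the weight
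\begin{equation}
g_{ij}=\min\{f/h_j,\ (1-s)^+\},
\label{e:greedy}
\end{equation}
where $f=c_i-\sum_{j'>j}h_{j'}g_{ij'}$ is the free memory of cache $i$ and $s$ is the total weight of earlier pairs that cover $j$. Lay half-open arcs $X_{ij}$ of length $g_{ij}$ end to end around the circle, in the same order. The arc $X_{ij}$ depends only on the parameters of caches $i,\dots,L$.

\begin{lemma}
\label{l:arcs}
Along the pairs of positive weight, both indices are nonincreasing. If $\beta(c,h)\le1$, then for every $k$ the arcs of the pairs that cover $k$ fill the circle.
\end{lemma}

The proof is in the Appendix.

\begin{proof}[Proof of Theorem~\ref{t:region}(a) and (b)]
Apply the lemma with capacities $\beta c_i$. For each pair of positive weight, create in cache $i$ a partition of size $b_{ij}=\lfloor\Lambda h_jg_{ij}/\beta\rfloor$, reserved for the items in $X_{ij}$. These partitions fit in the cache.

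Since $\gamma<1/\beta$, Chernoff's bound gives $\kappa'>0$ with the following property for large $\Lambda$. A fixed set of at most $\lceil\gamma\Lambda h_j\rceil$ items has more than $b_{ij}$ members in $X_{ij}$ with probability at most $e^{-\kappa'\Lambda}$.

For (b), place the partitions of each cache in series. Each runs LRU on the requests of its arc that reach it. Put $H=\lceil\gamma\Lambda h_k\rceil$ and consider an $H$-phase. With probability at least $1-L^2e^{-\kappa'\Lambda}$, each partition that covers $k$ has room for all items of the phase in its arc. It then forwards each of these items at most once during the phase. The arcs fill the circle, so at most $H$ requests cross link $k$. In the remaining case, we bound the crossings by the length of the phase. Summing over phases and using (\ref{e:phase}) gives (b).

For (a), all caches maintain the list of requested items, ordered by recency. Partition $(i,j)$ holds exactly the items of $X_{ij}$ among the first $\lfloor\Lambda h_j\rfloor$ of the list. If a partition would overflow, all caches are emptied and the list is reset.

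This rule needs no demotion. Only the requested item ever has to enter a partition. Suppose it must enter $(i',j')$ and is already held by $(i,j)$. Then $j'<j$, so $i'\le i$ by Lemma~\ref{l:arcs}. As this applies to every holder, the request visits cache $i'$.

The list is always an initial segment of the recency list without resets. A given request therefore causes a reset with probability at most $L^2e^{-\kappa'\Lambda}$. The first $k$ caches hold the first $\lfloor\Lambda h_k\rfloor$ items of the list. So a request that crosses link $k$, but would hit in the single LRU cache, adds an entry to a list shorter than $\Lambda h_k$. This happens at most $\lceil\Lambda h_k\rceil$ times after each reset and never before the first. Any $\kappa<\kappa'$ now gives (a).
\end{proof}

\subsection{Cascades with renewal input outside the region}

The idea is that a cascade must decide where to keep an item on a slow time scale, because moving it deeper costs a miss. The activity of the item changes on faster scales, so the two are nearly independent, even if the future is known.

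\begin{proof}[Proof of Theorem~\ref{t:region}(c)]
{\em The traffic.} Choose $\theta\in(1/\beta,1)$. Put $a_0=0$, $a_k=\theta h_k/h_L$ for $1\le k\le L$, and $a_{L+1}=1$. We take $R$ large, then $\Lambda$ large, then $T$ large.

Each inter-arrival time, or gap, independently has type $l\in\{1,\dots,L+1\}$ with probability $p_l$ proportional to $(a_l-a_{l-1})R^{-l}$. Given its type, it is exponential with mean $R^l$. This defines $F$.

Gaps of type $l$ occur at rate $(a_l-a_{l-1})R^{-l}$, so the request rate of an item is less than 1. The type $J_x(t)$ of the current gap of item $x$ is a stationary Markov chain with $P(J_x(t)\le k)=a_k$. From state $l$, it draws a fresh type at rate $R^{-l}$. The joint process of all items is mixing, so the ergodic theorem applies to all time averages below.

{\em The single cache.} Put $w_k=R^{k+1/2}$. Apart from first requests, a miss in an LRU cache of size $\Lambda h_k$ requires one of two events. Either the preceding gap exceeds $w_k$, or at least $\lfloor\Lambda h_k\rfloor$ other items were requested in the last $w_k$ time units.

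For each item, the first event has rate at most $e^{-\sqrt R}+R^{-k-1}\le2R^{-k-1}$. For the second, an item is requested in a given window of length $w_k$ with probability at most $a_k+R^{-1/2}$, which is less than $h_k/h_L$. By independence and the law of large numbers, the second event has rate at most $R^{-k-1}$ per item once $\Lambda$ is large. Hence, almost surely for large $T$,
\begin{equation}
\LRU_{\Lambda h_k}\le4NT R^{-k-1}\quad\text{for all }k.
\label{e:lru}
\end{equation}
It remains to show that no schedule satisfies
\begin{equation}
M_k\le4\rho NT R^{-k-1}\quad\text{for all }k.
\label{e:good}
\end{equation}
Suppose that one does. Below, $o(1)$ tends to zero almost surely as $T\to\infty$ and does not depend on the schedule.

{\em Placements change slowly.} Let $\mu$ be the uniform probability measure on the pairs $(x,t)$ with $t\in[0,T]$. Let $D_k(x,t)$ be the last of the nodes $1,\dots,k$ that holds $x$, or 0 if there is none. For $1\le i\le j\le L$ put
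\[
A_{ij}=\{D_j=i,\ D_{j+1}=j+1\}.
\]
On this set, cache $i$ holds the item and the next copy is at node $j+1$. The sets $A_{ij}$ with fixed $i$ are disjoint. Those whose pair covers $k$ partition $\{D_k\ge1\}$.

For $j\le L$, the value $D_j$ starts at 0 and can increase only when a request for the item crosses link $j$. It then increases by at most $L$. Summed over items, it therefore changes at most $(L+1)M_j$ times. The value $D_{L+1}$ is constant and $M_{j+1}\le M_j$ for $j<L$. So the indicator of $A_{ij}$ changes at most $2(L+1)M_j$ times.

{\em Active items are stored.} If $D_k(x,t)=0$, the next request for $x$ crosses link $k$. The gaps of length at most $w_k$ that contain such a time have total length at most $(M_k+N)w_k$. Gaps of type at most $k$ and length above $w_k$ occupy a fraction at most $(1+\sqrt R)e^{-\sqrt R}+o(1)$ of the time. By (\ref{e:good}),
\begin{equation}
\mu(J\le k,\ D_k=0)\le5\rho R^{-1/2}+o(1).
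\label{e:stored}
\end{equation}

{\em Placements cannot follow fast activity.} Fix $i\le k\le j$, and put
\[
\phi(l)=\frac{\mathbf 1\{l\le k\}}{a_k}-\frac{\mathbf 1\{l\le j\}}{a_j},
\qquad G(l)=R^l\phi(l).
\]
Then $|\phi|\le1/a_1$, $|G|\le R^j/a_1$ and $\sum_lp_lG(l)=0$. The generator of the chain therefore maps $G$ to $-\phi$. By Dynkin's formula, for $s\le s'$,
\[
\left|E\left[\int_s^{s'}\phi(J_x(t))\,dt\ \Big|\ J_x(s)\right]\right|\le\frac{2R^j}{a_1}.
\]
Let $Z$ be the integral of $\phi(J_x(t))$ over a window of length $w_j$. Expanding the square gives $E[Z^2]\le4w_jR^j/a_1^2$, so $E|Z|\le2w_jR^{-1/4}/a_1$.

Cut the time axis of each item into such windows. A complete window on which the indicator of $A_{ij}$ is constant contributes at most $|Z|$ to the integral of $\phi$ over $A_{ij}$. There are at most $2(L+1)M_j+N$ other windows, and each contributes at most $w_j/a_1$. By (\ref{e:good}),
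\begin{multline}
\left|\frac{\mu(A_{ij},\,J\le k)}{a_k}-\frac{\mu(A_{ij},\,J\le j)}{a_j}\right|\\
\le\frac{2R^{-1/4}+8\rho(L+1)R^{-1/2}}{a_1}+o(1).
\label{e:indep}
\end{multline}

{\em The linear program.} Put $y_{ij}=\mu(A_{ij},\,J\le j)/a_j$. The capacity of cache $i$ gives $\sum_ja_jy_{ij}\le\Lambda c_i/N$, and hence
\[
\sum_jh_jy_{ij}\le c_i/\theta.
\]
Since $\mu(J\le k)=a_k+o(1)$, inequalities (\ref{e:stored}) and (\ref{e:indep}) give
\[
\sum_{(i,j)\text{ covers }k}y_{ij}\ge1-\eta,
\qquad\eta=O(R^{-1/4})+o(1).
\]
The implied constant depends only on $\rho$, $L$ and $a_1$. The weights $y_{ij}/(1-\eta)$ show that $\beta\le1/(\theta(1-\eta))$. For large $R$ and $T$, this contradicts $\theta\beta>1$.
\end{proof}

\subsection{The price of forgoing demotion}

With demotion, a cascade achieves the targets $h_k=c_1+\dots+c_k$. For these targets, Theorem~\ref{t:region} shows that $\beta(c,h)$ is the critical factor by which all caches must grow to do without it.

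\begin{proposition}
\label{p:e}
If $h_k=c_1+\dots+c_k$ for all $k$, then $\beta(c,h)\le e$. For $L$ equal caches, its value $\beta_L$ tends to $e$ as $L\to\infty$.
\end{proposition}

\begin{proof}
Put $h_0=0$ and give cache $i$ the interval $(eh_{i-1},eh_i]$, of length $ec_i$. For each $p\ge h_i$ in this interval, assign weight $dp/p$ to $(i,j)$, where $j$ is the largest index with $h_j\le p$. This uses memory at most $dp$. Every $p\in[h_k,eh_k]$ is assigned to a pair that covers $k$, and these points have total weight 1. Thus $\beta\le e$.

Now let $c_i=1$, $h_k=k$ and $0<\alpha<1$. Multiply the covering constraint of level $k$ by $k^\alpha-(k-1)^\alpha$ and sum:
\[
L^\alpha\le\sum_{i\le j}y_{ij}\bigl(j^\alpha-(i-1)^\alpha\bigr).
\]
For $i=1$ the bracket is at most $j$. For $i\ge2$ it is at most
\[
j(i-1)^{\alpha-1}\max_{r\ge1}\frac{r^\alpha-1}{r}
=j(i-1)^{\alpha-1}\alpha(1-\alpha)^{1/\alpha-1}.
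\]
Using $\sum_jjy_{ij}\le\beta_L$ and $\sum_{i=2}^L(i-1)^{\alpha-1}\le L^\alpha/\alpha$, we obtain
\[
1/\beta_L\le L^{-\alpha}+(1-\alpha)^{1/\alpha-1}.
\]
Let $L\to\infty$ and then $\alpha\to0$.
\end{proof}

\subsection{Reading the position from the miss stream}

The policies above are configured for one cascade. Call a policy {\em blind} if all caches run the same program, whose only inputs are the cache's own capacity, the seed, and the sequence of requests that reach it.

\begin{theorem}
\label{t:blind}
(a) For each $\eps\in(0,1)$ there is $\kappa>0$ such that, for every large $C_0$, some blind policy has the following property. Take any number $L$ of caches, each of capacity at least $C_0$, with total capacity $S$. Put $H=\lfloor(1-\eps)S/e\rfloor$. For every trace and every $h<H$,
\[
E[M_L]\le(1+\eps)\frac{H}{H-h}\OPT_h+ne^{-\kappa C_0}+\frac{3S^2}{\eps}.
\]

(b) Let $\xi>1/e$ and $\rho\ge1$. Consider policies for equal caches of size $C$ in which the first $k$ caches behave in the same way whatever follows them. No such policies satisfy
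\[
E[M_L]\le\rho\,\LRU_{\xi LC}+\delta(L,C)\,n+A(L,C)
\]
for all $L$, all large $C$ and all traces, with $A$ finite and $\delta(L,C)\to0$ as $C\to\infty$ for each $L$.
\end{theorem}

We now describe the policy for (a). Put $q=\lceil4/\eps\rceil$, $b=\lfloor\eps C_0/(4(q+1))\rfloor$ and $B=(q+1)b$. A cache of capacity $C$ runs $\lfloor C/B\rfloor$ identical {\em modules} of size $B$ in series. The cascade is then a line of $K$ modules, where
\begin{equation}
qbK\ge(1-\eps/4)^2S\ge(1-\eps/2)S.
\label{e:K}
\end{equation}

{\em Cells.} For an integer $r\ge1$, the map $p\mapsto\ln p \bmod 1$ is a bijection from $(qr/e,qr]$ to the circle. Cut this interval at the integers, and call the images of the pieces {\em $r$-cells}. Each is an arc of length at most $e/(qr)$. An $r$-cell is {\em old} if it is also an $(r-1)$-cell, and {\em new} otherwise; all 1-cells are new. Only the first piece and the last $q$ pieces can be new.

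{\em Working modules.} A working module has a rank $r$. For each $r$-cell, it lists the last $b$ requests in that cell that it has forwarded since taking this rank. It stores the items on the lists of the new cells, which takes at most $B$ places. It treats a request as follows.
\begin{itemize}
\item If the item is not listed, the module forwards the request and updates the list.
\item If the item is listed in a new cell, the module serves it.
\item If the item is listed in an old cell, the module raises an {\em alarm}: it forwards the request, clears its lists and lowers its rank by one.
\end{itemize}
An alarm means that the input lacks the gap that $r-1$ preceding modules would have left. Alarms are local and send no message. A module of rank 1 never raises one.

{\em Probing modules.} Every module starts by probing, in rounds $s=1,2,\dots$. Round $s$ ends when the module has forwarded $s$ further requests. The seed supplies independent numbers $U_s$, uniform on $\{1,\dots,s\}$. The module stores the item of the $U_s$-th request forwarded in the round and keeps it until the round ends. If it had a hit, it then starts working with rank $s$ and empty lists. Otherwise it continues probing.

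\begin{lemma}
\label{l:rank}
After each request, the working modules form a prefix of the line and their ranks strictly increase along it. All probing modules have forwarded the same requests, and only the first of them can have had a hit.
\end{lemma}

\begin{proof}
We use induction on the requests. The probing modules have forwarded the same requests, so they are in the same round and store the same item. A request forwarded by the first is therefore forwarded by all. At most one module starts working at the end of a round. It is the first probing module, and its rank exceeds all ranks assigned before.

The order of the ranks could only fail if adjacent modules had ranks $r-1$ and $r$ and the second alone raised an alarm. Ranks never increase, so the first has had rank $r-1$ ever since the second took rank $r$. The alarm concerns an old $r$-cell, which is also an $(r-1)$-cell. Since taking its rank, the second module has forwarded every request it received in this cell. Its list is therefore a suffix of the list of the first. So the first module also had the item listed. As it forwarded the request, it too raised an alarm.
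\end{proof}

In particular, the last module has rank at least $K$ whenever it works. Its cells are then so short that $H$ items are unlikely to overfill a given one. The Appendix turns this into the bound in (a).

\begin{proof}[Proof of Theorem~\ref{t:blind}(b)]
By Proposition~\ref{p:e}, fix $L$ with $\xi\beta_L>1$. Take $c_i=1$, $h_k=\xi k$ and $\Lambda=C$, so that $\beta(c,h)>1$. Apply the proof of Theorem~\ref{t:region}(c) with $2L\rho$ in place of $\rho$. For an $R$ independent of $C$, it gives traces with arbitrarily large $T$ on which $n\le NT$, (\ref{e:lru}) holds, and every schedule has
\[
\sum_kR^{k+1}M_k>8L\rho NT.
\]
The assumed guarantee applies to every prefix of the cascade. It bounds the expectation of this sum by
\[
4L\rho NT+R^{L+1}\sum_k\bigl(\delta(k,C)NT+A(k,C)\bigr).
\]
Taking $C$ large and then $T$ large gives a contradiction.
\end{proof}

\subsection{Cache networks}

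Consider a fixed tree of caches with the origin behind its root. Requests enter at the leaves, and possibly at other nodes, and travel towards the root. Node $v$ has capacity $\lfloor\Lambda c_v\rfloor$ and target $\Lambda h_v$, with $h_v$ nondecreasing towards the root. Let $\sigma_v$ be the trace of all requests entering the subtree of $v$, and $d_v$ the number of entry nodes in that subtree. Let $M_v$ count the requests forwarded by $v$, and let $\beta$ be the maximum of $\beta(c,h)$ over the paths from an entry node to the root.

\begin{theorem}
\label{t:tree}
If $1<\gamma<1/\beta$, there is $\kappa>0$ such that, for large $\Lambda$, an online policy without messages achieves, for all traces and all $v$,
\[
E[M_v]\le d_v\Bigl(\frac{\gamma\,\OPT_{\Lambda h_v}(\sigma_v)}{\gamma-1}+\lceil\gamma\Lambda h_v\rceil\Bigr)+ne^{-\kappa\Lambda}.
\]
If $\beta>1$, the conclusion of Theorem~\ref{t:region}(c) holds along some path, with all traffic entering at its first node.
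\end{theorem}

\begin{proof}
Run (\ref{e:greedy}) on every path with capacities $\beta c_v$. The arcs at a node depend only on that node and its ancestors, so the paths agree where they overlap. Use the LRU partitions of Theorem~\ref{t:region}(b) and repeat its proof with the phases of $\sigma_v$.

For each item and each entry node in the subtree of $v$, some partition on the path to $v$ covers $v$ and has the item in its arc. Except with exponentially small probability, all partitions that cover $v$ forward each item of their arcs at most once in a given phase. Node $v$ then forwards each item at most $d_v$ times, which proves the bound. For the converse, only the caches on the loaded path can acquire items.
\end{proof}

\section{Numerical Results}

The following values are exact solutions of (\ref{e:lp}) for the targets $h_k=c_1+\dots+c_k$.

For two caches put $u=c_1/(c_1+c_2)$. We may take $y_{11}=y_{22}=z$ and $y_{12}=1-z$. The constraints become $1-(1-u)z\le\beta u$ and $z\le\beta(1-u)$, which give
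\[
\beta=\frac1{1-u+u^2}.
\]
Equal sizes are the worst case, with $\beta_2=4/3$. Thus two caches of size $C$ can approach the targets $3C/4$ and $3C/2$ together. The second cache serves two thirds of the hash space. The first gives half of its memory to those two thirds and half to the remaining third.

For equal caches of capacity $\beta$ and targets $h_k=k$, Lemma~\ref{l:arcs} reduces the program to one run of (\ref{e:greedy}). For $L=3$ and $\beta$ at or just below $3/2$, covering all levels takes memory $3-\beta$ in the first cache, so $\beta_3=3/2$. For $L=4$ and $\beta$ near $44/27$, it takes $11/3-5\beta/4$, so $\beta_4=44/27$.

We close with three remarks. i) The region describes the worst case. The hard traffic has widely separated time scales, and a cascade may do better on a given workload, as on the traces of \cite{Gil08}. ii) The blind policy assumes that all caches start together. Its start-up term and its lists of names are large, and we have not tried to reduce them. iii) We leave open the boundary $\beta=1$, whether factor one is attainable throughout the region without notifications, and the best dependence on $d_v$ in trees.

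\section*{Appendix}

{\bf \em Proof of Lemma~\ref{l:arcs}.} Suppose $g_{ij}>0$. Cache $i$ then had free memory after each pair $(i,j')$ with $j'>j$. By (\ref{e:greedy}), every level $j'>j$ already has weight at least 1 from earlier pairs. Later pairs with second index above $j$ thus get weight 0, which proves the first claim.

It follows that the positive pairs covering $k$ are consecutive, so their arcs join into one. It suffices to show that their total weight is at least 1.

Let $y$ satisfy (\ref{e:lp}) with $\beta=1$ and agree with $g$ on all pairs before $(i,j)$. We make it agree on $(i,j)$ as well, keeping it feasible and leaving earlier pairs unchanged. By induction, $g$ is then feasible. Let $f$ and $s$ be as in (\ref{e:greedy}).

Suppose first that $y_{ij}>g_{ij}$. Since $y_{ij}\le f/h_j$, we have $g_{ij}=(1-s)^+$, so level $j$ does not need the excess. Move the excess to $(i,j-1)$, or delete it if $j=i$.

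Suppose next that $\Delta=g_{ij}-y_{ij}>0$. All levels above $j$ have weight at least 1 from earlier pairs. We may therefore move the weight of each $(i',j')$ with $i'<i$ and $j'>j$ to $(i',j)$. The constraint at level $j$ then gives
\[
\sum_{i'<i}y_{i'j}\ge1-s-y_{ij}\ge\Delta.
\]
In particular $i>1$. Regard the unused memory of cache $i$ as weight on a dummy pair $(i,i-1)$, which costs $h_{i-1}$ per unit and covers no level. The pairs $(i,j')$ with $i-1\le j'<j$ then occupy memory $f-h_jy_{ij}\ge h_j\Delta$.

Take portions of equal memory $t$ from a pair $(i',j)$ with $i'<i$ and from such a pair $(i,j')$. Exchange their caches, so that they become $(i,j)$ and $(i',j')$. Memory use is unchanged, and so is the weight at every level outside $[i',i-1]$. The levels in $[i',i-1]$ lose $t/h_j$ and gain $t/h_{j'}\ge t/h_j$. Exchanging a total memory of $h_j\Delta$ makes $y_{ij}=g_{ij}$. \hfill$\square$

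\medskip
{\bf \em Proof of Theorem~\ref{t:blind}(a).} Let $M=M_L$, and let $m$ be the number of rounds completed by the last module. Then $m\le\sqrt{2M}$. If this module starts working, it does so with rank $m$. It thus has at most $m$ periods of constant rank and raises at most $m$ alarms. An unfinished round accounts for at most $m$ forwarded requests. Throughout, phases are the $H$-phases of the original trace.

{\em Completed rounds.} Let $z_s$ be the sequence of the first $s$ requests that reach the first probing module in round $s$. Let $V_s$ be $s$ minus the number of distinct items in $z_s$. If the round does not start, or fewer than $s$ requests arrive, put $V_s=0$.

Working modules use only the hash and are unaffected by later modules. Hence $z_s$ is determined by the hash and $U_1,\dots,U_{s-1}$. Exactly $V_s$ positions of $z_s$ carry an item that recurs later in $z_s$. So round $s$ has a hit with conditional probability at least $V_s/s$. By Lemma~\ref{l:rank}, at most $K$ rounds have a hit, and their indices are at most $m+1$. Therefore
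\begin{equation}
E\Bigl[\sum_sV_s\Bigr]\le K\,E[m+1].
\label{e:probe}
\end{equation}
In a completed round $s$, the last module forwards $s$ requests. This number is at most $V_s$ plus $H$ times the number of phases that meet the round.

{\em Periods of constant rank.} By Lemma~\ref{l:rank}, the cells of the last module have length at most $w=e/(qK)$. Call an item of a phase {\em crowded} if some arc of length at most $w$ contains it and at least $b$ other items of that phase.

Within a period, and leaving out the alarm that ends it, any $b+1$ or fewer consecutive forwarded requests of one cell are for distinct items. An item forwarded twice within one phase and one period is therefore crowded. So at most $H$ requests for uncrowded items are forwarded in each intersection of a phase and a period.

By (\ref{e:K}), $Hw\le(1-\eps/2)b$. Condition on the hash of an item. Every arc of length at most $w$ containing it lies in one of $O(1/\eps)$ fixed arcs of length $(1+\eps/4)w$. The number of other items of the phase in such an arc is binomial with mean at most $(1-\eps/4)b$. By Chernoff's bound, the item is crowded with probability at most
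\begin{equation}
O(1/\eps)\,e^{-\eps^2b/32}\le\tfrac12e^{-\kappa C_0},
\label{e:crowd}
\end{equation}
for some $\kappa=\kappa(\eps)>0$ and all large $C_0$.

{\em Summation.} The completed rounds and the periods are at most $2m$ disjoint segments of the trace. They have at most $\Phi_H+2m$ nonempty intersections with phases. Let $Q$ be the number of requests whose item is crowded in their phase. Then
\[
M\le H(\Phi_H+2m)+2m+\sum_sV_s+Q.
\]
For large $C_0$ we have $2H+K+2\le S$. Taking expectations and using (\ref{e:phase}), (\ref{e:probe}), (\ref{e:crowd}) and Jensen's inequality,
\[
E[M]\le\frac{H}{H-h}\OPT_h+\frac n2e^{-\kappa C_0}+S+S\sqrt{2E[M]}.
\]
The last term is at most $\frac{\eps}{1+\eps}E[M]+\frac{1+\eps}{2\eps}S^2$. Rearranging gives the stated bound. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Bar01} A. Bar-Noy, A. Freund, and J. Naor. On-line load balancing in a hierarchical server topology. {\em SIAM J. Comput.}, 31:527--549, 2001.

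\bibitem{Ben23} M. A. Bender, R. Das, M. Farach-Colton, and G. Tagliavini. An associativity threshold phenomenon in set-associative caches. arXiv:2304.04954, 2023.

\bibitem{Ber14} D. S. Berger, P. Gland, S. Singla, and F. Ciucu. Exact analysis of TTL cache networks. {\em Performance Evaluation}, 79, 2014.

\bibitem{Bia13} G. Bianchi, N. Blefari Melazzi, A. Caponi, and A. Detti. A general, tractable and accurate model for a cascade of caches. arXiv:1309.0718, 2013.

\bibitem{Che02} H. Che, Y. Tung, and Z. Wang. Hierarchical Web caching systems: modeling, design and experimental results. {\em IEEE JSAC}, 20(7), 2002.

\bibitem{Chr08} M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. {\em Algorithmica}, 50(4), 2008.

\bibitem{Gar16} M. Garetto, E. Leonardi, and V. Martina. A unified approach to the performance analysis of caching systems. {\em ACM ToMPECS}, 1(3), 2016.

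\bibitem{Gil08} B. S. Gill. On multi-level exclusive caching: offline optimality and why promotions are better than demotions. In {\em USENIX FAST}, 2008.

\bibitem{Jia18} B. Jiang, P. Nain, and D. Towsley. On the convergence of the TTL approximation for an LRU cache under independent stationary request processes. {\em ACM ToMPECS}, 3(4), 2018.

\bibitem{Lao06} N. Laoutaris, H. Che, and I. Stavrakakis. The LCD interconnection of LRU caches and its analysis. {\em Performance Evaluation}, 63(7), 2006.

\bibitem{Li06} X. Li, C. G. Plaxton, M. Tiwari, and A. Venkataramani. Online hierarchical cooperative caching. {\em Theory of Computing Systems}, 39(6), 2006.

\bibitem{Mar79} G. N. N. Martin. Spiral storage: incrementally augmentable hash addressed storage. Technical report, University of Warwick, 1979.

\bibitem{Psa12} I. Psaras, W. K. Chai, and G. Pavlou. Probabilistic in-network caching for information-centric networks. In {\em ACM ICN Workshop}, 2012.

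\bibitem{Sai13} L. Saino, I. Psaras, and G. Pavlou. Hash-routing schemes for information centric networking. In {\em ACM ICN Workshop}, 2013.

\bibitem{Sle85} D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. {\em Commun. ACM}, 28(2), 1985.

\bibitem{Tan09} Z. Tan and A. Zhang. A mathematical programming approach for online hierarchical scheduling. In {\em Combinatorial Optimization and Applications}, 2009.

\bibitem{Won02} T. M. Wong and J. Wilkes. My cache or yours? Making storage more exclusive. In {\em USENIX Annual Technical Conference}, 2002.

\end{thebibliography}

\end{document}
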